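# On the Losses for Which Online and Private Learnability Are Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Kim and Tewari proved that online learnability and private PAC learnability coincide in classification with finitely many labels. Moran, Shlimovich and Yan recently showed that they differ for partial concepts. We determine exactly when they coincide, for every continuous loss on compact prediction and label spaces. The only obstruction is a *bridge*: a one-parameter family of predictions that a single randomized prediction can nearly dominate on each short interval, but not as a whole. For a metric loss, the equivalence therefore holds if and only if the label space contains no nonconstant continuous path. The positive direction needs no growth condition on the class. It covers connected label spaces, where the usual reduction to classification is unavailable. Its proof constructs a path from any online learnable class that is not privately learnable.

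## 1 Introduction

*Online learning* and *differentially private (DP) learning* place different demands on a learner, yet in binary classification they are possible for the same classes [2, 5]. Jung, Kim and Tewari [12] extended this equivalence to the zero-one loss with finitely many labels and obtained partial results for regression. Later work examined other losses one at a time and found that the equivalence can fail [11, 18].

This paper asks which property of the loss decides the matter. We give a necessary and sufficient condition for all continuous losses on compact spaces. This family includes every finite loss matrix and the usual losses for bounded regression.

### 1.1 Related works

For binary classes of Littlestone dimension $d$, the private sample complexity has been reduced to $\tilde O(d^6)$ [9], $\tilde O(d^5)$ [16] and $O(d\log d)$ [19]. Sivakumar, Bun and Gaboardi [23] improved the dependence on the number of labels in [12]. Fioravanti et al. [7] showed that private learnability implies online learnability for partial concepts and for infinitely many labels. Moran, Shlimovich and Yan [18] refuted the converse in both settings, and Hanneke et al. [11] refuted it for list learning.

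In regression, online learnability is characterized by the sequential fat-shattering dimension $\mathrm{fat}_\gamma$ [20]. Golowich [10] proved that $\liminf_{\gamma\to0}\gamma\,\mathrm{fat}_\gamma=0$ suffices for private learnability. Raman, Subedi and Tewari [21] characterized online learnability for general bounded losses. Like them, we compare hypotheses with randomized predictions. The results closest to ours are [10, 12] on the positive side and [11, 18] on the negative side.

### 1.2 Main results and techniques

Let $\mathcal Z$ and $\mathcal Y$ be nonempty compact metric spaces of predictions and labels, and let $\ell:\mathcal Z\times\mathcal Y\to[0,1]$ be continuous. For a finitely supported distribution $\mu$ on $\mathcal Z$, write $\ell(\mu,y)=\mathbb E_{z\sim\mu}\ell(z,y)$. The *conflict* of a nonempty set $A\subset\mathcal Z$ is
$$\operatorname{conf}(A)=\inf_\mu\ \sup_{y\in\mathcal Y}\Big(\ell(\mu,y)-\inf_{z\in A}\ell(z,y)\Big).$$
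Call $A$ *compatible* if $\operatorname{conf}(A)\le0$, and write $z\sim z'$ if $\{z,z'\}$ is compatible. The loss is *separated* if $\sim$ is an equivalence relation and each equivalence class is compatible.

A *bridge* is a map $\varphi:[0,1]\to\mathcal Z$, not necessarily continuous, with two properties. First, $\operatorname{conf}(\varphi([0,1]))>0$. Second, for each $\gamma>0$ there is $w>0$ such that $\operatorname{conf}(\varphi(I))<\gamma$ for every interval $I\subset[0,1]$ of length at most $2w$. A *path* always means a continuous map on $[0,1]$.

**Theorem 1 (Classification of losses).** *The following are equivalent, where classes range over all countable input spaces.*

1. *A class is privately learnable under $\ell$ if and only if it is online learnable under $\ell$.*
2. *Every class that is online learnable under $\ell$ is privately learnable under $\ell$.*
3. *The loss $\ell$ has no bridge.*
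4. *The loss $\ell$ is separated, and every path in $\mathcal Z/{\sim}$ is constant.*

The proof has three parts.

- In Section 3, we show that a loss without a bridge is separated. We then reduce learning under a separated loss to learning with values in the compact metric space $\mathcal Z/{\sim}$.
- In Section 4, we show that private learnability implies online learnability for separated losses. The main tool is a decoupling lemma for private algorithms (Lemma 9).
- In Section 5, we prove our main technical result, Theorem 12. If an online learnable class is not privately learnable under a separated loss, then $\mathcal Z/{\sim}$ contains a nonconstant path, whose regularity is controlled by the dimensions of the class. Conversely, every bridge yields an online learnable class that is not privately learnable (Theorem 14). For each compact metric label space, these results also identify the critical growth exponent of the dimension (Corollary 16).

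## 2 Preliminaries

Throughout, $\mathcal X$ is countable and $\mathcal H\subset\mathcal Z^{\mathcal X}$ is nonempty.

### 2.1 PAC learning

For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, put
$$\mathrm{loss}_{\mathcal D}(f)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(f(x),y),\qquad \mathrm{exc}_{\mathcal D}(f)=\mathrm{loss}_{\mathcal D}(f)-\inf_{h\in\mathcal H}\mathrm{loss}_{\mathcal D}(h).$$
We write $\mathrm{loss}_S$ for the empirical loss on a sample $S$. A randomized learner $\mathcal A:(\mathcal X\times\mathcal Y)^n\to\mathcal Z^{\mathcal X}$ is *$(\alpha,\beta)$-accurate* if, for every $\mathcal D$ and $S\sim\mathcal D^n$, we have $\mathrm{exc}_{\mathcal D}(\mathcal A(S))\le\alpha$ with probability at least $1-\beta$. Learning is thus agnostic and may be improper, as in [10] and in the agnostic form of the multi-class theorem of [12].

### 2.2 Differential privacy

A learner is *$(\epsilon,\delta)$-DP* if $\mathbb P(\mathcal A(S)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for all Borel sets $E$ and all samples $S,S'$ that differ in one entry.

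**Definition 2 (Private learnability).** The class $\mathcal H$ is *privately learnable* if, for all $\alpha,\beta,\epsilon,\delta\in(0,1)$, it has an $(\alpha,\beta)$-accurate $(\epsilon,\delta)$-DP learner, and the sample size is $o(1/\delta)$ as $\delta\to0$ with the other parameters fixed.

For $b>0$, the class is *$b$-hard* if every $(\epsilon,\delta)$-DP learner with $n$ examples has worst-case expected excess loss at least $b-\sqrt{8n\delta}$.

A $b$-hard class is not privately learnable: take $\alpha=\beta=b/4$. Our upper bounds are logarithmic in $1/\delta$, so Theorem 1 also holds if $\delta$ is required to be negligible in $n$.

**Lemma 3 (Standard private tools; see [5, 14]).** *Let $\alpha,\beta,\epsilon,\delta,\eta\in(0,1)$.*

1. *(Stable histogram.) Given $O(\log(2/\eta\beta\delta)/\eta\epsilon)$ items from any domain, an $(\epsilon,\delta)$-DP algorithm returns a list of at most $2/\eta$ items. With probability $1-\beta$, the list contains every item of frequency at least $\eta$.*
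2. *(Exponential mechanism.) Given a finite set $F$ of hypotheses and $O(\log(2|F|/\beta)/\alpha^2\epsilon)$ examples, an $(\epsilon,0)$-DP algorithm returns a member of $F$. With probability $1-\beta$, its population loss is within $\alpha$ of the best in $F$.*

### 2.3 Online learning

In round $t$, a learner sees $x_t$, makes a randomized prediction $z_t$, and then sees $y_t$. The class is *online learnable* if the expected regret
$$\mathbb E\sum_{t=1}^T\ell(z_t,y_t)-\inf_{h\in\mathcal H}\sum_{t=1}^T\ell(h(x_t),y_t)$$
can be bounded by $o(T)$ uniformly over all sequences. We use the fact that exponential weights has expected regret at most $\sqrt{T\log N}$ against the best of $N$ experts [8].

### 2.4 Additional notation

Put $\Delta(z,z')=\max_y|\ell(z,y)-\ell(z',y)|$. A sequence or path in a metric space *makes $r$ jumps of size $\gamma$* if it has $r+1$ terms, taken in order, whose consecutive distances are all at least $\gamma$.

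For distributions with densities $p,p'$, put $\mathrm{Hel}(P,P')=\|\sqrt p-\sqrt{p'}\|_2$. Then $\mathrm{TV}\le\mathrm{Hel}\le\sqrt{2\,\mathrm{TV}}$.

We write $\operatorname{Lim}$ for a limit along a fixed nonprincipal ultrafilter on $\mathbb N$. For $I=\{t_1<\dots<t_m\}$, the symbol $\operatorname{Lim}_I$ means $\operatorname{Lim}_{t_1}\cdots\operatorname{Lim}_{t_m}$.

## 3 A link between general losses and metric problems

We first record three properties of conflict.

- It is monotone in the set, and singletons are compatible.
- If every point of $A$ is within $\Delta$-distance $r$ of a point of $A'$, then $\operatorname{conf}(A)\le\operatorname{conf}(A')+r$.
- For every $b<\operatorname{conf}(A)$, there are $z_1,\dots,z_k\in A$ and $y_1,\dots,y_k\in\mathcal Y$ with

$$B:=\min_{z\in\mathcal Z}\frac1k\sum_{i=1}^k\ell(z,y_i)\ \ge\ \frac1k\sum_{i=1}^k\ell(z_i,y_i)+b.\tag{1}$$

The first two are immediate. For the third, apply the minimax theorem on fine finite nets of $\mathcal Z$ and $\mathcal Y$, and approximate the optimal label distribution by a rational one. Conversely, (1) implies $\operatorname{conf}(\{z_1,\dots,z_k\})\ge b$. A set is therefore compatible whenever all its finite subsets are.

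**Proposition 4.** *Suppose that $\ell$ is separated, and let $\pi:\mathcal Z\to Q=\mathcal Z/{\sim}$ be the quotient map. Then $Q$ is compact and metrizable. Fix a metric $\rho\le1$ for it.*

1. *For every $\gamma>0$, we have $\inf\{\operatorname{conf}(\{z,z'\}):\rho(\pi z,\pi z')\ge\gamma\}>0$.*
2. *For every $\alpha>0$, all nonempty $A\subset Q$ of sufficiently small diameter satisfy $\operatorname{conf}(\pi^{-1}A)<\alpha$.*

*Moreover, a loss without a bridge is separated, and every path in its quotient is constant.*

*Proof.* The function $\operatorname{conf}(\{z,z'\})$ is continuous, so $\sim$ is closed. A quotient of a compact metric space by a closed equivalence relation is compact and metrizable. Part 1 follows from compactness.

If part 2 fails, there are sets $A_j$ shrinking to a point $q$ with $\operatorname{conf}(\pi^{-1}A_j)\ge\alpha$. By compactness, $\pi^{-1}A_j$ is eventually within $\Delta$-distance $\alpha/2$ of the compatible set $\pi^{-1}(q)$. This is a contradiction.

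Now suppose that there is no bridge. If $z_1\sim z_2\sim\dots\sim z_r$, the step function through these points has a compatible image on every short interval. Hence $\{z_1,\dots,z_r\}$ is compatible. It follows that $\sim$ is transitive and that its classes are compatible. Finally, given a nonconstant path in $Q$, choose any preimage at each time. By parts 1 and 2, the resulting map is a bridge. ∎

For the rest of this section, $\ell$ is separated. The next lemma replaces it by a Lipschitz loss on $Q$.

**Lemma 5 (Surrogate loss).** *For every $\alpha>0$, there are a continuous loss $\lambda:Q\times\mathcal Y\to[0,1]$, which is $\Lambda$-Lipschitz in its first argument for some $\Lambda\ge1$, and a Borel map $q\mapsto\mu_q$ with finitely many values, such that*
$$\lambda(\pi z,y)\le\ell(z,y),\qquad \ell(\mu_q,y)\le\lambda(q,y)+\alpha\qquad\text{for all }z,q,y.$$

Put $\mathcal G=\{\pi\circ h:h\in\mathcal H\}$. We measure it by a metric version of the Littlestone dimension with tolerance of [12].

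A *$\gamma$-tree* is a complete binary tree whose internal nodes carry inputs. The two edges below each node carry points of $Q$ at distance at least $\gamma$. A class $A\subset Q^{\mathcal X}$ *shatters* the tree if, for each branch $(x_i,q_i)_i$, some $g\in A$ satisfies $\rho(g(x_i),q_i)\le\gamma/3$ for all $i$. Let $\mathrm{Ldim}_\gamma(A)$ be the supremum of the depths of shattered $\gamma$-trees, with value $-1$ for the empty class.

When $\gamma$ is understood, write $A[x,q]=\{g\in A:\rho(g(x),q)\le\gamma/3\}$. Joining two trees shows that, for nonempty $A$ and $\rho(q,q')\ge\gamma$,
$$\mathrm{Ldim}_\gamma(A)\ge1+\min\{\mathrm{Ldim}_\gamma(A[x,q]),\ \mathrm{Ldim}_\gamma(A[x,q'])\}.\tag{2}$$

**Lemma 6.** *Suppose that $\mathrm{Ldim}_\gamma(\mathcal G)<\infty$ for all $\gamma>0$. Then $\mathcal H$ is online learnable. Moreover, under any loss $\lambda$ as in Lemma 5,*
$$\sup_{\mathcal D}\ \mathbb E_{S\sim\mathcal D^n}\sup_{g\in\mathcal G}|\mathrm{loss}_{\mathcal D}(g)-\mathrm{loss}_S(g)|\to0\qquad(n\to\infty).$$

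Both lemmas are proved in Appendix A.

## 4 Private learnability implies online learnability for separated losses

As in [2, 12], we find thresholds inside a class of infinite dimension and then show that thresholds are hard. The proofs are in Appendix B.

**Definition 7 (Thresholds for a general loss).** The class $\mathcal H$ *contains thresholds with gap $b>0$* if there are $z^-,z^+$ with $\operatorname{conf}(\{z^-,z^+\})\ge3b$ and the following property. For every $L$, there are $x_1,\dots,x_L\in\mathcal X$ and $h_1,\dots,h_L\in\mathcal H$ such that
$$\Delta(h_i(x_j),z^-)\le b\quad(j<i),\qquad \Delta(h_i(x_j),z^+)\le b\quad(j\ge i).$$

**Lemma 8 (Existence of thresholds).** *If $\ell$ is separated and $\mathrm{Ldim}_\gamma(\mathcal G)=\infty$ for some $\gamma>0$, then $\mathcal H$ contains thresholds with some gap.*

A learner for a general loss need only distinguish $z^-$ from $z^+$ slightly. We therefore need a lower bound that excludes even a small advantage. The next lemma provides it, and we use it again for bridges. Its proof combines Enflo's inequality [6] with iterated weak limits in the manner of Kalton [13].

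**Lemma 9 (Decoupling).** *Let $\mathcal A$ be $(\epsilon,\delta)$-DP on $n$ examples, and let $m>n$. For each $L\in\mathbb N$, let $\omega$ be a finitely valued random variable. Let $\mathcal D_{i,t}$, for $i\in[m]$ and $t\in\mathbb N$, be finitely supported distributions depending on $L$ and $\omega$. For $I=\{t_1<\dots<t_m\}$, put $\mathcal D_I=\frac1m\sum_i\mathcal D_{i,t_i}$, and let $P_I^\omega$ be the law of $\mathcal A(S)$ for $S\sim\mathcal D_I^n$. Then*
$$\operatorname{Lim}_J\operatorname{Lim}_I\operatorname{Lim}_L\big(\mathbb E_\omega\mathrm{Hel}^2(P_J^\omega,P_I^\omega)\big)^{1/2}\le\sqrt{8n\delta}+\frac{6e^\epsilon n}{\sqrt m}.\tag{3}$$

**Theorem 10 (Thresholds are hard).** *A class that contains thresholds with gap $b$ is $b$-hard and is not online learnable.*

Lemmas 6 and 8 and Theorem 10 give the conclusion of this section.

**Corollary 11.** *Under a separated loss, $\mathcal H$ is online learnable if and only if $\mathrm{Ldim}_\gamma(\mathcal G)<\infty$ for all $\gamma>0$. Every privately learnable class satisfies this condition.*

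## 5 When online learnability implies private learnability

### 5.1 Losses without a bridge

Let $\ell$ be separated and let $\mathcal H$ be online learnable. For $j\ge1$, put
$$d_j=\mathrm{Ldim}_{2^{-j-1}}(\mathcal G),\qquad w_j=\frac1{2j^2(d_j+1)}.$$
A path $\varphi$ in $Q$ is *$\mathcal H$-regular* if, for every $j\ge1$,

- it makes at most $d_j$ jumps of size $2^{1-j}$, and
- $\rho(\varphi(s),\varphi(t))\le2^{1-j}$ whenever $|s-t|<w_j$.

**Theorem 12 (Online learning implies private learning).** *If every $\mathcal H$-regular path is constant, then $\mathcal H$ is privately learnable, with sample size*
$$O_{\mathcal H,\ell,\alpha}\Big(\frac{\log(2/\beta)\log(2/\beta\delta)}{\epsilon}\Big).$$

When $Q$ has no nonconstant path, the theorem applies however fast $d_j$ grows. When $Q$ is a real interval, a nonconstant path makes $\Omega(2^j)$ jumps of size $2^{1-j}$. The theorem then recovers the sufficient condition $\liminf_{\gamma\to0}\gamma\,\mathrm{fat}_\gamma=0$ of [10].

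As in [5, 12], the proof passes through a form of global stability. Here the runs of the stable learner share their randomness.

#### 5.1.1 Online learning implies stable learning

Fix $\alpha>0$, a loss $\lambda$ as in Lemma 5, and a finite set $\mathcal Y_0\subset\mathcal Y$. For a map $\Phi:(\mathcal X\times\mathcal Y_0)^n\to Q^{\mathcal X}$, let
$$\mathrm{stab}(\Phi,\mathcal D)=\sup\big\{\mathbb P_{S\sim\mathcal D^n}(\Phi(S)=g):\ g\in Q^{\mathcal X},\ \mathrm{exc}_{\mathcal D}(g)\le\alpha\big\},$$
where the excess loss refers to $\lambda$ and $\mathcal G$.

**Theorem 13 (Stability).** *If every $\mathcal H$-regular path is constant, there are $n$ and a distribution $\nu$ over maps $\Phi$ such that $\mathbb E_{\Phi\sim\nu}\,\mathrm{stab}(\Phi,\mathcal D)\ge1/n$ for every finitely supported $\mathcal D$ on $\mathcal X\times\mathcal Y_0$.*

The full proof is in Appendix C.1; we describe the idea here. If the theorem fails, minimax duality gives a prior on learning problems under which no accurate learner is stable. We start from an accurate hypothesis that is nearly determined by the problem, and alternate two operations.

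*Merging* replaces the hypothesis by a typical value of a large cluster of nearby hypotheses. Such clusters must exist, because otherwise rounding to a net would be stable. *Smoothing* then runs a Markov chain between the data and the problem, until the hypothesis is again nearly determined by the problem.

Both operations take small steps, and the dimensions of the class limit the number of jumps at every scale. Since there is no nonconstant regular path, the hypothesis cannot drift and so stays accurate. We can therefore merge as often as we like. But each merge is a jump of a fixed size, which contradicts the bound on jumps.

#### 5.1.2 Stable learning implies private learning

*Proof of Theorem 12.* We follow the conversion of [5]. Take $\lambda$ and $\mu_q$ from Lemma 5. Choose a finite $\mathcal Y_0$ so that rounding labels to it changes $\lambda$ by at most $\alpha$. Take $n$ and $\nu$ from Theorem 13. The learner proceeds as follows.

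1. Draw $\lceil2n\log(4/\beta)\rceil$ independent maps from $\nu$.
2. Apply each map to its own $O(n\log(2n/\beta\delta)/\epsilon)$ fresh batches of $n$ examples with rounded labels. Run the stable histogram on these outputs, with $\eta=1/(4n)$.
3. For each listed $g$, draw $\lceil2\log(4/\beta)/\alpha\rceil$ independent hypotheses $f$ with $f(x)\sim\mu_{g(x)}$.
4. Select one of these hypotheses by the exponential mechanism, using fresh examples.

Each example affects one input item of one private mechanism. The learner is therefore $(\epsilon,\delta)$-DP, and it has the stated sample size.

Suppose first that $\mathcal D$ is supported on finitely many inputs. A map drawn from $\nu$ has stability at least $1/(2n)$ for the rounded distribution with probability at least $1/(2n)$. So step 1 finds such a map with probability $1-\beta/4$. By a Chernoff bound and Lemma 3, step 2 then lists its frequent accurate output $g$ with probability $1-\beta/4$.

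A hypothesis $f$ drawn from this $g$ has expected excess loss at most $4\alpha$ under $\ell$. Here $\alpha$ comes from $g$, $2\alpha$ from rounding, and $\alpha$ from Lemma 5. By Markov's inequality, the loss of $f$ is at most its mean plus $\alpha$ with probability at least $\alpha/2$. Steps 3 and 4 each fail with probability at most $\beta/4$. The output thus has excess loss at most $6\alpha$ with probability $1-\beta$.

Every $\mathcal D$ is a total variation limit of distributions supported on finitely many inputs. Hence the learner is $(7\alpha,\beta)$-accurate. ∎

### 5.2 Losses with a bridge

**Theorem 14 (Every bridge separates).** *If $\ell$ has a bridge, then some countable class is online learnable and $b$-hard for some $b>0$.*

We give the construction here and the analysis in Appendix C.2. Let $\varphi$ be a bridge. Choose $b>0$, labels $y_i$ and predictions $z_i=\varphi(s_i)$, for $i\in[k]$, that satisfy (1).

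By [15], for every $L$ there is a finite connected non-bipartite $6$-regular graph $\mathsf G_L$ of girth greater than $20L$ whose random walk has all nontrivial eigenvalues at most $\sqrt5/3$ in absolute value. Let $\mathcal X$ be the disjoint union of these graphs. For $v\in\mathsf G_L$, put
$$\tau_v(x)=\min\big\{1,\max\{0,\,2-\mathrm{dist}(v,x)/L\}\big\},$$
which is zero outside $\mathsf G_L$. The class is
$$\mathcal H_\varphi=\Big\{x\mapsto\varphi\big(\max_{i\in[k]}s_i\tau_{v_i}(x)\big):\ v_1,\dots,v_k\in\mathcal X\Big\}.$$
Large girth lets an online learner locate each $v_i$ accurately enough with a number of errors independent of $L$. Expansion and Lemma 9 force the output of a private learner to be almost independent of random walks started at the $v_i$.

*Proof of Theorem 1.* The implication $1\Rightarrow2$ is trivial. Theorem 14 gives $2\Rightarrow3$, and Proposition 4 gives $3\Rightarrow4$. Corollary 11 and Theorem 12 give $4\Rightarrow1$. ∎

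### 5.3 Consequences

**Corollary 15.**

1. *Suppose that $\mathcal Z=\mathcal Y$ and that $\ell(z,y)=0$ exactly when $z=y$. The equivalence holds if and only if every path in $\mathcal Y$ is constant.*
2. *Suppose that $\mathcal Z$ is finite. The equivalence holds if and only if every connected component of the graph $\sim$ is compatible.*
3. *Suppose that $\mathcal Z$ is path-connected. The equivalence holds if and only if $\mathcal Z$ is compatible, in which case learning needs no data.*

*Proof.* In part 1, distinct $z,z'$ satisfy $\min_u(\ell(u,z)+\ell(u,z'))>0$. They are therefore incompatible, so $\ell$ is separated and $Q=\mathcal Y$. In part 2, the stated condition says that $\ell$ is separated, and then $Q$ is finite. In part 3, a path through a finite incompatible set is a bridge, while a compatible $\mathcal Z$ has no bridge. ∎

Part 1 contains the multi-class equivalence of [12]. It also gives the equivalence for Cantor spaces, and for connected spaces without nonconstant paths, such as the pseudo-arc [4]. A connected space cannot be partitioned into cells at positive distance from one another, so discretization does not reduce this case to classification.

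For a finite loss matrix, part 2 can be checked by linear programming. For example, binary prediction with an abstention of cost $a\in[0,1]$ satisfies the equivalence exactly when $a<1$. The case $a=1$ is that of partial concepts [18].

For a metric loss, Theorems 12 and 14 also match quantitatively. Define
$$s^*(\mathcal Y)=\inf\{s>0:\ \mathcal Y\text{ has a nonconstant path that is Hölder with exponent }1/s\},$$
with $\inf\emptyset=\infty$.

**Corollary 16 (Critical exponent).** *Let $\mathcal Z=\mathcal Y$, and let $\ell=\rho$ be its metric. If $0<s<s^*(\mathcal Y)$, every class with $\mathrm{Ldim}_\gamma=O(\gamma^{-s})$ is privately learnable. If $s>s^*(\mathcal Y)$, some class with $\mathrm{Ldim}_\gamma=O(\gamma^{-s})$ is not privately learnable.*

The proof is in Appendix C.3.

## 6 Discussion

For continuous losses on compact spaces, online and private learnability coincide exactly when the loss has no bridge. Two questions remain.

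First, Theorem 13 is proved by contradiction and gives no explicit dependence on the class or on $\alpha$. For finitely many labels, the bounds of [19, 23] are far more informative, and explicit bounds for general $Q$ would be desirable.

Second, compactness cannot simply be dropped. The zero-one loss on $\mathbb N$ has no bridge, yet it admits a separation [18]. A classification of noncompact losses must therefore include further obstructions.

## Broader Impact

These results concern which problems can be learned privately in principle. They do not provide algorithms suitable for deployment.

## References

[1] M. Aizenman and A. Burchard. Hölder regularity and dimension bounds for random curves. *Duke Math. J.*, 1999.

[2] N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

[3] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

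[4] R. H. Bing. A homogeneous indecomposable plane continuum. *Duke Math. J.*, 1948.

[5] M. Bun, R. Livni and S. Moran. An equivalence between private classification and online prediction. *FOCS*, 2020.

[6] P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.*, 1969.

[7] S. Fioravanti, S. Hanneke, S. Moran, H. Schefler and I. Tsubari. Ramsey theorems for trees and a general "private learning implies online learning" theorem. *FOCS*, 2024.

[8] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[9] B. Ghazi, N. Golowich, R. Kumar and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. *STOC*, 2021.

[10] N. Golowich. Differentially private nonparametric regression under a growth condition. *COLT*, 2021.

[11] S. Hanneke, S. Moran, H. Schefler and I. Tsubari. Private list learnability vs. online list learnability. arXiv:2506.12856, 2025.

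[12] Y. H. Jung, B. Kim and A. Tewari. On the equivalence between online and private learnability beyond binary classification. *NeurIPS*, 2020. Corrected version, arXiv:2006.01980.

[13] N. J. Kalton. Coarse and uniform embeddings into reflexive spaces. *Q. J. Math.*, 2007.

[14] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

[15] A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.

[16] X. Lyu. Private learning of Littlestone classes, revisited. arXiv:2510.00076, 2025.

[17] M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. *Trans. Amer. Math. Soc.*, 2014.

[18] S. Moran, A. Shlimovich and C. Yan. Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.

[19] S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

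[20] A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

[21] V. Raman, U. Subedi and A. Tewari. A combinatorial characterization of supervised online learnability. arXiv:2307.03816, 2023.

[22] G.-C. Rota. An "Alternierende Verfahren" for general positive operators. *Bull. Amer. Math. Soc.*, 1962.

[23] S. Sivakumar, M. Bun and M. Gaboardi. Multiclass versus binary differentially private PAC learning. *NeurIPS*, 2021.

## A Section 3 details

*Proof of Lemma 5.* By Proposition 4, choose $r\in(0,1]$ such that $\operatorname{conf}(\pi^{-1}A)<\alpha$ whenever $\operatorname{diam}A\le4r$. Put
$$\lambda(q,y)=\min_z\big(\ell(z,y)+\rho(\pi z,q)/r\big).$$
This loss is continuous and $(1/r)$-Lipschitz in $q$. It satisfies $0\le\lambda(\pi z,y)\le\ell(z,y)\le1$. In particular, every minimizer $z$ has $\rho(\pi z,q)\le r$.

Fix a finite $r$-net of $Q$, and let $q^*$ be its first point within $r$ of $q$. Let $\mu_q$ witness that the preimage of the closed $2r$-ball around $q^*$ has conflict less than $\alpha$. This preimage contains the minimizer $z$, so $\ell(\mu_q,y)\le\ell(z,y)+\alpha\le\lambda(q,y)+\alpha$. ∎

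*Proof of Lemma 6.* We use the expert construction of [3]. Fix $\gamma$, let $d=\mathrm{Ldim}_\gamma(\mathcal G)$, and take a $\gamma/3$-net of $Q$ with $K$ points.

Maintain a class $A$, initially $\mathcal G$. On input $x$, predict the net point $q$ that maximizes $\mathrm{Ldim}_\gamma(A[x,q])$. Suppose the target $g\in A$ has $\rho(q,g(x))>2\gamma$. Then correct the prediction to a net point $q'$ within $\gamma/3$ of $g(x)$, and replace $A$ by $A[x,q']$. By (2) the dimension drops, and $g$ remains in $A$. So there are at most $d$ corrections.

Listing the possible times and values of the corrections gives at most $(1+TK)^d$ experts. For every $g\in\mathcal G$ and every input sequence, one of them is within $2\gamma$ of $g$ in all $T$ rounds. Let an expert that predicts $q$ play $\mu_q$. Exponential weights then has regret at most
$$(\alpha+2\Lambda\gamma)T+\sqrt{Td\log(1+TK)}.$$
Taking $\alpha$ and then $\gamma$ small proves online learnability.

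The same experts cover $\mathcal G$ on any sample of size $n$. By symmetrization and the maximal inequality for finite classes, the expected uniform deviation is at most $4\Lambda\gamma+2\sqrt{2\log(2(1+nK)^d)/n}$. Let $n\to\infty$ and then $\gamma\to0$. ∎

## B Section 4 details

### B.1 Proof of Lemma 8

We adapt the color-and-choose procedure of [12]. It uses the following fact, proved there. If the nodes of a tree of depth $Kr$ are colored with $K$ colors, there is a monochromatic subtree of depth $r$. Subtrees may skip levels, and a subtree of a shattered tree is shattered.

Choose $b>0$ such that $\rho(\pi z,\pi z')\ge\gamma/6$ implies $\operatorname{conf}(\{z,z'\})\ge3b$. Partition $\mathcal Z$ into finitely many cells of $\Delta$-diameter at most $b$.

Take a very deep shattered $\gamma$-tree and any $h_1\in\mathcal H$. Color each node $x$ by the cell of $h_1(x)$, and pass to a deep monochromatic subtree with root $x_1$. One edge below $x_1$ has a label $q$ with $\rho(q,\pi h_1(x_1))\ge\gamma/2$. Keep the subtree below that edge and the hypotheses $h$ with $\rho(\pi h(x_1),q)\le\gamma/3$. Then repeat.

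This gives arbitrarily long sequences $(h_i,x_i)$ with two properties:

- for $j\ge i$, the values $h_i(x_j)$ and $h_i(x_i)$ lie in the same cell;
- for $j<i$, we have $\rho(\pi h_i(x_j),\pi h_j(x_j))\ge\gamma/6$.

Color each pair $j<i$ by the cells of $h_j(x_j)$ and $h_i(x_j)$. By Ramsey's theorem, one color $(C^+,C^-)$ occurs on arbitrarily long homogeneous subsequences. Choose $z^+\in C^+$ and $z^-\in C^-$ with $\rho(\pi z^+,\pi z^-)\ge\gamma/6$. After their last terms are dropped, these subsequences satisfy Definition 7. ∎

### B.2 Proof of Lemma 9

Define $\tilde P_I$ in the same way as $P_I^\omega$, but draw the $n$ mixture indices from $[m]$ without replacement. The total variation distance between the two laws is at most $n^2/(2m)$. Their Hellinger distance is therefore at most $n/\sqrt m$.

*Changing one element.* Suppose $I$ and $I'$ differ only in their $i$-th element. Put $a=n/m$ and write $\tilde P_I=(1-a)R+aP_1$, according to whether index $i$ is drawn. The law $R$ is the same for $I'$.

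Replacing $i$ by a uniformly random undrawn index couples the two conditional samples so that they differ in one entry. Hence $P_1(E)\le e^\epsilon R(E)+\delta$ for every $E$. Let $p,p_1,r$ be the densities of $\tilde P_I,P_1,R$. It follows that $P_1(p_1>2e^\epsilon r)\le2\delta$.

On the set $\{p_1>2e^\epsilon r\}$ we have $(\sqrt p-\sqrt r)^2\le|p-r|\le ap_1$. Off this set we have $(\sqrt p-\sqrt r)^2\le(p-r)^2/r\le4e^{2\epsilon}a^2r$. Integrating and using the triangle inequality through $R$ gives
$$\mathrm{Hel}^2(\tilde P_I,\tilde P_{I'})\le16e^{2\epsilon}a^2+8a\delta.\tag{4}$$

*Passing to a Hilbert space.* The kernel $\operatorname{Lim}_L\mathbb E_\omega\int\sqrt{d\tilde P_I\,d\tilde P_J}$ is positive semidefinite. So there are unit vectors $u_I$ in a Hilbert space with
$$\|u_I-u_J\|^2=\operatorname{Lim}_L\mathbb E_\omega\mathrm{Hel}^2(\tilde P_I,\tilde P_J).$$
Let $u=\operatorname{Lim}_Iu_I$, with all limits taken weakly.

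For $K=\{t_1<\dots<t_{2m}\}$ and $\sigma\in\{0,1\}^m$, put $I_\sigma=\{t_{2i-1+\sigma_i}:i\in[m]\}$. Let $\bar\sigma$ be the complement of $\sigma$. In $\operatorname{Lim}_K\langle u_{I_\sigma},u_{I_{\bar\sigma}}\rangle$, each successive limit removes the last remaining argument of exactly one factor. The result is $\|u\|^2$. The same is true of $\operatorname{Lim}_J\operatorname{Lim}_I\langle u_J,u_I\rangle$. Therefore
$$\operatorname{Lim}_J\operatorname{Lim}_I\|u_J-u_I\|^2=\operatorname{Lim}_K\mathbb E_\sigma\|u_{I_\sigma}-u_{I_{\bar\sigma}}\|^2.\tag{5}$$

Enflo's inequality states that every Hilbert-valued function $F$ on the cube satisfies
$$\mathbb E\|F(\sigma)-F(\bar\sigma)\|^2\le\sum_{i=1}^m\mathbb E\|F(\sigma)-F(\sigma\oplus e_i)\|^2.$$
Indeed, the two sides are $4\sum_{|A|\text{ odd}}\|\hat F(A)\|^2$ and $4\sum_A|A|\,\|\hat F(A)\|^2$. By (4), the quantity in (5) is thus at most $16e^{2\epsilon}n^2/m+8n\delta$. Taking square roots and adding $2n/\sqrt m$ gives (3). ∎

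### B.3 Proof of Theorem 10

Apply (1) to $\{z^-,z^+\}$ with gap $2b$. This gives $B$ and pairs $(z_i,y_i)_{i\in[k]}$.

*Online learning.* Take $L=2^T$ and maintain an interval of surviving threshold hypotheses. Present an input that splits it into equal halves, one near $z^-$ and one near $z^+$. Draw $i\in[k]$ uniformly, reveal $y_i$, and keep the half near $z_i$. The learner's expected loss per round is at least $B$. That of the final survivor is at most $B-b$. The expected regret is therefore at least $bT$.

*Private learning.* Let $m>n$ be a multiple of $k$. Repeat each pair $(z_i,y_i)$ equally often to obtain $m$ pairs, and list those with $z_i=z^-$ first. For $t\le L$, let $\mathcal D_{i,t}$ be the point mass at $(x_t,y_i)$. No randomness $\omega$ is needed. When $L>\max I$, some threshold has loss at most $B-b$ on $\mathcal D_I$.

Put $a(J,t,y)=\operatorname{Lim}_L\mathbb E_{f\sim P_J}\ell(f(x_t),y)$. For every $J$,
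$$\operatorname{Lim}_I\operatorname{Lim}_L\mathbb E_{f\sim P_J}\mathrm{loss}_{\mathcal D_I}(f)=\operatorname{Lim}_t\frac1m\sum_{i=1}^ma(J,t,y_i)\ge B.$$
After taking $\operatorname{Lim}_J$, replacing $P_J$ by $P_I$ changes the left side by at most the right side of (3). Letting $m\to\infty$ proves $b$-hardness. ∎

## C Section 5 details

### C.1 Proof of Theorem 13

Throughout, every $\mathcal H$-regular path is constant, and losses refer to $\lambda$ and $\mathcal G$. For $Q$-valued functions we write $\|f-g\|=\sup_x\rho(f(x),g(x))$.

#### C.1.1 Small steps and few jumps prevent drift

The parametrization below is related to the passage from tortuosity to Hölder regularity in [1].

**Lemma 17 (No drift).** *For every $a>0$, there is $J$ with the following property. A finite sequence in $Q$ has diameter at most $a$ if its steps are at most $2^{-J}$ and, for each $j\le J$, it makes at most $d_j$ jumps of size $2^{-j}$.*

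*Proof.* Otherwise, for every $J$ there is such a sequence $q_0,\dots,q_N$ with $\rho(q_0,q_N)>a$.

For each $j\le J$, place level-$j$ marks greedily. Starting from index $0$, mark the first index at which the sequence has moved at least $2^{-j}$ from its starting value, and restart there. There are at most $d_j$ such marks. Give each of them weight $w_j$.

Let $t(i)$ be the total weight of the marks of all levels at indices up to $i$. Then $t(0)=0$ and $t(N)<1$. Define $\varphi_J(s)=q_i$, where $i$ is the largest index with $t(i)\le s$.

Suppose that $j\le J$ and that $s<s'<s+w_j$ give indices $i<i'$. Since $t(i+1)>s$ and $t(i')\le s'$, no level-$j$ mark lies in $(i+1,i']$. Thus $q_{i+1}$ and $q_{i'}$ are within $2^{-j}$ of a common term, and
$$\rho(\varphi_J(s),\varphi_J(s'))\le2^{-J}+2^{1-j}.$$
Also $\rho(\varphi_J(0),q_0)\le2^{-J}$ and $\varphi_J(1)=q_N$.

The pointwise limit $\varphi=\operatorname{Lim}_J\varphi_J$ therefore has the required modulus of continuity, and its endpoints are at least $a$ apart. If it made $d_j+1$ jumps of size $2^{1-j}$, some $\varphi_J$ with $J\ge j$ would make that many jumps of size $2^{-j}$. So $\varphi$ is a nonconstant $\mathcal H$-regular path, a contradiction. ∎

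Write $\eta(a)=2^{-J}$, increasing $J$ if necessary so that $\eta(a)\le a$. Applied at each input, the lemma also holds for sequences of functions under $\|\cdot\|$.

#### C.1.2 A sequence of hard priors

Suppose Theorem 13 fails, and fix $n$. The space of maps $\Phi$ is a countable power of $Q$, so it is compact and metrizable.

For finitely supported $\mathcal D$, the number $\mathrm{stab}(\Phi,\mathcal D)$ is the largest mass of a set of samples on which $\Phi$ is constant with excess loss at most $\alpha$. This is a closed condition on $\Phi$, so $\mathrm{stab}(\cdot,\mathcal D)$ is upper semicontinuous. The sets $\{\nu:\mathbb E_\nu\mathrm{stab}(\Phi,\mathcal D)\ge1/n\}$ are thus weakly closed.

By compactness, finitely many of these sets have empty intersection. The corresponding game has finitely many distinct payoff vectors. The minimax theorem gives a random distribution $W$, with finitely many possible values, such that $\mathbb E\,\mathrm{stab}(\Phi,W)<1/n$ for every $\Phi$.

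Draw $S\sim W^n$. Choose $h\in\mathcal G$ as a function of $W$ with $\mathrm{exc}_W(h)\le1/n$. Restrict all hypotheses to the finite set of inputs that can occur. This does not increase their dimension.

From now on, all random objects live on finite probability spaces indexed by $n$. Constants, and the number of steps in our constructions, do not depend on $n$. "With high probability" (whp) means with probability tending to one, and $o(1)$ denotes a quantity tending to zero in probability.

Call a random variable $V$ *uninformative* if
$$\sup_{\Phi,\Gamma}\ \mathbb P\big(\Phi(V)=\Gamma(W)\text{ and }\mathrm{exc}_W(\Gamma(W))\le\alpha\big)\to0,\tag{6}$$
where $\Phi$ and $\Gamma$ are deterministic maps to $Q$-valued hypotheses. By the choice of the prior, $S$ is uninformative. By Lemma 6,
$$\sup_{g\in\mathcal G}|\mathrm{loss}_W(g)-\mathrm{loss}_S(g)|=o(1).\tag{7}$$

Each asymptotic property that we maintain has the form $e_n\to0$, where $e_n$ is a supremum of expectations of nonnegative variables. At any stage there are finitely many such properties. They are preserved by three operations.

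1. *Passing to a subsequence* of $n$.
2. *Mild conditioning.* We condition on an event of probability at least $\theta_n$, where $e_n/\theta_n\to0$ for every maintained property. There is always such a positive sequence with $\theta_n\to0$. In particular, events whose probability is bounded below are allowed.
3. *Generating $V'$ from $V$.* We take $V'$ to be a function of $V$ and a fresh independent seed. Suppose $U$ determines $V$. A supremum over functions of $U$, of an expectation involving the existing variables, is unchanged when $U$ is replaced by $(U,V')$. To see this, fix the seed. We call this *appending* $V'$ to $U$.

After conditioning, $S$ need not be an independent sample from $W$. We use only (6) and (7).

#### C.1.3 Typical hypotheses

**Definition 18.** A random hypothesis $g$ is *typical for $f$ given $V$* if $g$ is a function of $V$ and
$$\sup_\xi\ \mathbb E\,\rho(f(\xi),g(\xi))\to0,$$
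where $\xi$ ranges over inputs that are functions of $V$.

This is a metric analogue of majority votes over the good sets of Malliaris and Shelah [17]. Related devices in private learning are irreducible classes [9, 10] and the majority predictors of [19].

The triangle inequality gives two rules.

- **(Comparison.)** If $g,g'$ are typical for $f,f'$ given $V$, then $\|g-g'\|\le\|f-f'\|+o(1)$. To see this, choose $\xi$ attaining $\|g-g'\|$. Note that any function of $V$ is typical for itself given $V$.
- **(Transitivity.)** Suppose $V$ determines $V'$, and $g$ is typical for $h$ given $V$. Then $g'$ is typical for $g$ given $V'$ if and only if it is typical for $h$ given $V'$.

Call $f$ *locally realizable* if the following holds whp for each fixed $m$ and $\gamma>0$: on every $m$ inputs, some member of $\mathcal G$ is within $\gamma$ of $f$. Clearly $h$ is locally realizable.

If $g$ is typical for a locally realizable $f$ given $V$, then $g$ is locally realizable too. Indeed, choose a violating $m$-tuple for $g$ as a function of $V$ whenever one exists. On this tuple, $f$ is whp within $\gamma/2$ both of $g$ and of a member of $\mathcal G$. So whp no violating tuple exists.

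**Lemma 19 (Existence).** *Let $f$ be locally realizable and let $V$ be any random variable. After mild conditioning, some $g$ is typical for $f$ given $V$.*

*Proof.* Fix $\gamma\in(0,1)$ and let $d=\mathrm{Ldim}_\gamma(\mathcal G)$. Partition $Q$ into $K$ cells of diameter at most $\gamma/6$, and pick a representative in each. Let $E_0$ be the event that, on every $d+1$ inputs, $f$ is within $\gamma/6$ of some member of $\mathcal G$. For large $n$, we have $\mathbb P(E_0)\ge1/2$.

For each $v$ such that $E=E_0\cap\{V=v\}$ has positive probability, run the following procedure, starting with $A=\mathcal G$. Call a cell *heavy at $x$* if it contains $f(x)$ with probability at least $\gamma/K$ given $E$. Suppose two cells that are heavy at some $x$ have representatives at least $\gamma$ apart. By (2), one of these representatives, say $q$, satisfies $\mathrm{Ldim}_\gamma(A[x,q])<\mathrm{Ldim}_\gamma(A)$. Replace $A$ by $A[x,q]$, and intersect $E$ with the event that $f(x)$ lies in the cell of $q$.

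By the definition of $E_0$, the class $A$ stays nonempty through the first $d+1$ replacements. The procedure therefore stops after at most $d$ of them. When it stops, let $g(x)$ be the representative of a heavy cell at $x$. The cells that are not heavy have total mass at most $\gamma$. Hence
$$\mathbb E[\rho(f(x),g(x))\mid E]\le3\gamma\quad\text{for all }x.$$

The union over $v$ of the final events has probability at least $(\gamma/K)^d/2$. Let $\gamma=\gamma_n\to0$ slowly enough that $\mathbb P(E_0)\ge1/2$ and that this bound is at least $\theta_n$. Condition on the union. ∎

**Lemma 20 (Few jumps).** *Suppose that each of $V_1,\dots,V_k$ determines the next, and that $g_j$ is typical for $h$ given $V_j$. For each fixed $\gamma>0$, the sequence $g_1,\dots,g_k$ whp makes at most $\mathrm{Ldim}_\gamma(\mathcal G)$ jumps of size $\gamma$.*

*Proof.* Suppose not. Pass to a subsequence of $n$, fix the indices of the jumps, and condition on an event whose probability is bounded below. We may then assume that $k=\mathrm{Ldim}_\gamma(\mathcal G)+2$ and that $\|g_j-g_{j+1}\|\ge\gamma$ always holds.

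We prove the following claim by induction on $j$. If $A\subset\mathcal G$ is a function of $V_j$ and $h\in A$ whp, then $\mathrm{Ldim}_\gamma(A)\ge j-1$ whp. For $j=1$, this says that $A$ is whp nonempty.

Let $A$ be a function of $V_{j+1}$ that contains $h$ whp. Choose $\xi$, as a function of $V_j$, with $\rho(g_j(\xi),g_{j+1}(\xi))\ge\gamma$. The class $A[\xi,g_j(\xi)]$ is a function of $V_j$ and contains $h$ whp. Its dimension is therefore at least $j-1$ whp.

Next choose $\xi'$, as a function of $V_{j+1}$, to minimize $\mathrm{Ldim}_\gamma(A[x,g_{j+1}(x)])$ over $x$. The class $A[\xi',g_{j+1}(\xi')]$ also contains $h$ whp and is a function of $V_j$. So its dimension is at least $j-1$ whp. By minimality, the same holds for $A[\xi,g_{j+1}(\xi)]$.

Now (2) gives $\mathrm{Ldim}_\gamma(A)\ge j$ whp, which proves the claim. Taking $A=\mathcal G$ and $j=k$ gives a contradiction. ∎

#### C.1.4 Smoothing

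The time reversal in the next proof is the idea behind Rota's theorem [22].

**Lemma 21 (Smoothing).** *Let $g$ be typical for $h$ given $V$, and let $\kappa>0$. Using the three operations, we can generate $V'$ from $V$ and obtain a hypothesis $g'$, typical for $h$ given $V'$, and a function $c'$ of $W$ with $\|g'-c'\|\le\kappa$ whp. Moreover:*

*(a) If $V=S$, then $\mathrm{exc}_W(c')\le o(1)$.*

*(b) If $a>0$ and $\|g-c\|\le\eta(a)/3$ whp for some function $c$ of $W$, then $\|c'-g\|\le2a$ whp.*

*Proof.* Let $d=\mathrm{Ldim}_\kappa(\mathcal G)$, $T=2^{d+1}-1$ and $f_0=g$. Apply Lemma 19 successively to obtain $f_1,\dots,f_T$, where $f_t$ is typical for $f_{t-1}$ given $W$ for odd $t$, and given $V$ for even $t$. Write $f_t=F_t(W)$ or $f_t=F_t(V)$ accordingly.

Now fix the resulting joint law of $(W,V)$. Put $U_{-1}=W$ and $U_0=V$. Generate $U_1,\dots,U_T$, each from its predecessor, using alternately the conditional law of $W$ given $V$ and that of $V$ given $W$. Each consecutive pair then has the law of $(W,V)$ or of $(V,W)$.

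Put $M_t=F_t(U_t)$. By equality of laws, $M_t$ is typical for $M_{t-1}$ given $U_t$. The later variables are generated from $U_t$, so we may append them. By transitivity, $M_t$ is typical for $h$ given $(U_t,\dots,U_T)$. Lemma 20 therefore applies to $M_0,\dots,M_T$.

Starting from $U_t$, going backward $t+1$ steps uses the same transition kernels as going forward $t+1$ steps. Hence
$$(U_t,W)\text{ and }(U_t,U_{2t+1})\text{ have the same law whenever }2t+1\le T.\tag{8}$$

Consider the $d+2$ times $0,1,3,\dots,2^{d+1}-1$. By Lemma 20, whp two consecutive times $t$ and $2t+1$ in this list satisfy $\|M_t-M_{2t+1}\|<\kappa$. Pass to a subsequence of $n$ on which this holds for one fixed $t$ with probability at least $1/(d+2)$. By (8),
$$\mathbb P\big(\|M_t-f_{2t+1}\|<\kappa\big)\ge\frac1{d+2}.$$
We take $V'=U_t$, $g'=M_t$ and $c'=f_{2t+1}$, and condition on this event. It suffices to prove (a) and (b) before this last conditioning.

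(a) Apply (7) to each consecutive pair of the chain. For odd $s$, the variable $U_s$ is a distribution whose losses on $\mathcal G$ are uniformly within $o(1)$ of those of $W$. So $\mathrm{exc}_{U_s}(h)=o(1)$.

An input drawn from the distribution $U_s$ is generated from $U_s$. Typicality and the Lipschitz property of $\lambda$ therefore give $\mathrm{exc}_{U_s}(M_s)\le o(1)$. Since $U_s$ has the law of $W$, we obtain $\mathrm{exc}_W(f_s)\le o(1)$.

(b) We apply Lemma 17 to $f_1,f_3,\dots,f_T$. Comparison given $W$ yields $\|f_1-c\|\le\|f_0-c\|+o(1)$. Hence $\|f_1-f_0\|\le\frac23\eta(a)+o(1)$. Further comparisons yield
$$\|f_2-f_0\|\le\|f_1-f_0\|+o(1),\qquad\|f_{s+2}-f_s\|\le\|f_{s+1}-f_{s-1}\|+o(1)\quad(s\ge1).$$
The steps of the sequence are therefore at most $\eta(a)$ whp.

By transitivity, $M_{2s+1}$ is typical for $M_s$ given $U_{2s+1}$. By (8), $f_{2s+1}$ is then typical for $M_s$ given $W$. Comparison gives
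$$\|f_{2s+1}-f_{2s'+1}\|\le\|M_s-M_{s'}\|+o(1).$$
So whp, jumps of size $2^{-j}$ in our sequence give as many jumps of size $2^{-j-1}$ in $(M_s)$. By Lemma 20, there are whp at most $d_j$ of them.

Lemma 17 involves only finitely many scales. It gives $\|c'-f_1\|\le a$ whp, and hence $\|c'-g\|\le2a$ whp. ∎

#### C.1.5 Merging and the contradiction

Fix
$$a=\frac\alpha{2\Lambda},\qquad\zeta=\eta(a),\qquad\kappa=\frac{\eta(\zeta/3)}{54}.$$
For every odd $k$, we construct $V_1,\dots,V_k$ and $g_1,\dots,g_k$ with the following properties.

- **(I1)** Each $V_j$ determines the next, $g_j$ is typical for $h$ given $V_j$, and $V_1$ is uninformative.
- **(I2)** Whp, $\|g_j-g_{j+1}\|\le\zeta$ for all $j<k$, and $\|g_j-g_{j+1}\|\ge\kappa$ for all odd $j<k$.
- **(I3)** There are functions $c_1,c_k$ of $W$ such that $\|g_1-c_1\|\le\kappa$ and $\|g_k-c_k\|\le\kappa$ whp, and $\mathrm{exc}_W(c_1)\le o(1)$.

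For $k=1$, apply Lemma 19 to $h$ and $S$, and then Lemma 21(a). The resulting $V_1$ is uninformative because it is generated from $S$. We now pass from $k$ to $k+2$.

*Step 1: accuracy.* By (I2) and Lemmas 17 and 20, we have $\|g_k-g_1\|\le a$ whp. Since $4\kappa\le a/2$, property (I3) gives:
$$\text{whp, every hypothesis within }3\kappa\text{ of }g_k\text{ has excess loss at most }\alpha\text{ for }W.\tag{9}$$

*Step 2: clusters exist.* Let $e_n$ be the supremum in (6) for $V_1$. Choose integers $N=N_n\to\infty$ with $Ne_n\to0$. A *cluster* is a set of $N$ hypotheses whose pairwise distances lie in $(3\kappa,8\kappa]$.

Start from the law of $g_k$. While the support of the remaining measure contains a cluster, subtract the largest possible multiple of the uniform distribution on that cluster. Each subtraction removes a support point, so the process ends. It writes the law of $g_k$ as a combination of uniform distributions on clusters, plus a remainder whose support contains no cluster.

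Generate from $g_k$ a variable $C$ that names its component in this decomposition, with $C=\bot$ for the remainder. Given that $C$ is a particular cluster, $g_k$ is uniform on it.

We claim that $\mathbb P(C=\bot)\to0$. Let $R$ be a maximal subset of the remainder's support with pairwise distances greater than $3\kappa$. Whenever $g_k$ lies in that support, let $\Phi(V_1)$ be a point of $R$ within $3\kappa$ of $g_k$.

Fewer than $N$ points of $R$ lie within $4\kappa$ of $c_k$, because $N$ such points would form a cluster. List them as $\Gamma_1(W),\Gamma_2(W),\dots$ If $C=\bot$ and the events in (I3) and (9) hold, then $\Phi(V_1)$ equals some $\Gamma_i(W)$ and has excess loss at most $\alpha$. Thus $\mathbb P(C=\bot)\le Ne_n+o(1)\to0$.

*Step 3: merging.* At most one member of a cluster is within $\kappa$ of any given hypothesis. Therefore
$$\sup_\psi\mathbb P\big(\|g_k-\psi(C)\|\le\kappa\big)\le\frac1N+\mathbb P(C=\bot)\to0.\tag{10}$$
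Add (10) and $\mathbb P(C=\bot)\to0$ to the maintained properties. Append $C$ to $V_1,\dots,V_k$, and put $V_{k+1}=C$. Lemma 19 gives $g_{k+1}$, typical for $h$ given $C$. By (10), we have $\|g_k-g_{k+1}\|>\kappa$ whp.

Let $g^*$ be the first member of the cluster $C$. It is a function of $C$, and $\|g_k-g^*\|\le8\kappa$ whp. By transitivity, $g_{k+1}$ is typical for $g_k$ given $C$. Comparison then gives $\|g_{k+1}-g^*\|\le8\kappa+o(1)$. Hence, whp,
$$\|g_{k+1}-g_k\|\le17\kappa\le\zeta,\qquad\|g_{k+1}-c_k\|\le18\kappa=\eta(\zeta/3)/3.$$

*Step 4: smoothing.* Apply Lemma 21(b) to $g_{k+1}$ and $V_{k+1}$, with $\zeta/3$ in place of $a$. Call the outputs $V_{k+2}$, $g_{k+2}$ and $c_{k+2}$. When $V_{k+2}$ is generated, append it to all earlier $V_j$. Whp,
$$\|g_{k+2}-c_{k+2}\|\le\kappa,\qquad\|g_{k+2}-g_{k+1}\|\le2\zeta/3+\kappa\le\zeta.$$
This establishes (I1)–(I3) for $k+2$.

*The contradiction.* Take $k=2r+1$ with $r>\mathrm{Ldim}_{\kappa/2}(\mathcal G)$. Whp, each pair $(g_{2i-1},g_{2i})$ with $i\le r$ is at least $\kappa$ apart. Start with $g_1,g_2$. From each later pair, select a member at distance at least $\kappa/2$ from the last selected term, which is possible by the triangle inequality. This gives $r$ jumps of size $\kappa/2$, contradicting Lemma 20. Theorem 13 follows. ∎

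### C.2 Proof of Theorem 14

*Online learnability.* Fix $w\in(0,1]$ and put $M=1+\lceil4/w\rceil$. We first predict a single unknown function $\tau_v$ with at most $M$ errors larger than $w$.

Predict $0$ until the first such error, say at $x_0\in\mathsf G_L$. Let $A$ be the ball of radius $2L$ around $x_0$, which contains $v$. On a later input $x$, choose $a\in A$ farthest from $x$ and predict $\tau_a(x)$.

Put $R=\mathrm{dist}(a,x)$. Since $v\in A$, an error larger than $w$ implies $\mathrm{dist}(v,x)<\min\{2L,R-wL\}$. In that case, replace $A$ by
$$A'=\{u\in A:\mathrm{dist}(u,x)<R-wL\},$$
which still contains $v$.

All points involved in this update lie within $4L$ of $x_0$. By the girth condition, their distances form a tree metric. For $u,u'\in A'$, the four-point inequality for trees gives
$$\mathrm{dist}(u,u')+R\le\max\{\mathrm{dist}(u,a)+\mathrm{dist}(u',x),\ \mathrm{dist}(u',a)+\mathrm{dist}(u,x)\}<\operatorname{diam}A+R-wL.$$
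The diameter starts at most $4L$ and falls by at least $wL$ at each update. So there are at most $M$ large errors.

This procedure needs to know only the rounds in which large errors occur. Take one expert for each choice of $k$ sets of at most $M$ rounds. The expert runs $k$ copies of the procedure, obtains predictions $\hat\tau_i$, and forms the estimate $\hat s=\max_is_i\hat\tau_i$. A copy whose set $A$ becomes empty predicts $0$. For each member of $\mathcal H_\varphi$ and each input sequence, some expert estimates $\max_is_i\tau_{v_i}(x_t)$ within $w$ outside its at most $kM$ chosen rounds.

Given $\gamma>0$, take $w$ from the definition of a bridge. Let each expert play a distribution witnessing that the image under $\varphi$ of $[\hat s-w,\hat s+w]\cap[0,1]$ has conflict less than $\gamma$. Exponential weights has regret at most
$$\gamma T+kM+\sqrt{TkM\log(T+1)}.$$
Since $\gamma$ is arbitrary, $\mathcal H_\varphi$ is online learnable.

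*Hardness.* Fix an $(\epsilon,\delta)$-DP learner with $n$ examples, and let $m>n$ be a multiple of $k$. Let $\omega$ consist of $k$ independent stationary random walks $(v_t^j)_{0\le t\le L}$ on $\mathsf G_L$, for $j\in[k]$. For $t\le L$ and $i\equiv j\pmod k$, let $\mathcal D_{i,t}$ be the point mass at $(v_t^j,y_j)$.

By the girth condition, a ball of radius $3L$ contains at most a $5^{-L}$ fraction of the vertices. So with probability tending to one as $L\to\infty$, the starting points are pairwise more than $3L$ apart. On this event, the hypothesis with centers $v_0^1,\dots,v_0^k$ equals $\varphi(s_j)$ along the whole $j$-th walk. By (1), its loss on $\mathcal D_I$ is at most $B-b$ whenever $\max I\le L$.

Let $u_I(\omega)$ be the square root of the density of $P_I^\omega$ with respect to a common dominating measure. It depends only on the positions of the walks at the times in $I$. Suppose $\max J<\min I$ and $\max I\le L$. Condition on the positions at times $\max J$ and $\min I$. The Markov property and the spectral bound for the product walk give
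$$\big|\mathbb E\langle u_J,u_I\rangle-\langle\mathbb Eu_J,\mathbb Eu_I\rangle\big|\le(\sqrt5/3)^{\min I-\max J}.$$
The right side vanishes under $\operatorname{Lim}_I$. Consequently, (3) remains true with $P_J^\omega$ replaced by $P_J^{\omega'}$, where $\omega'$ is an independent copy of $\omega$.

A hypothesis $f\sim P_J^{\omega'}$ is independent of $\omega$, and every $v_t^j$ is uniformly distributed. Hence
$$\mathbb E\,\mathrm{loss}_{\mathcal D_I}(f)=\mathbb E_f\,\mathbb E_{x\in\mathsf G_L}\frac1k\sum_{j=1}^k\ell(f(x),y_j)\ge B.$$
In the iterated limit, replacing $P_J^{\omega'}$ by $P_I^\omega$ changes this expectation by at most the right side of (3). The worst-case expected excess loss is therefore at least $b-\sqrt{8n\delta}-6e^\epsilon n/\sqrt m$. Let $m\to\infty$. ∎

### C.3 Proof of Corollary 16

Here $Q=\mathcal Y$. Suppose that $\mathrm{Ldim}_\gamma(\mathcal H)=O(\gamma^{-s})$ and that $s<s'<s^*(\mathcal Y)$. Then $w_j=\Omega(2^{-js'})$. Every $\mathcal H$-regular path is thus Hölder with exponent $1/s'$, and so it is constant. Theorem 12 applies.

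If $s>s^*(\mathcal Y)$, take a nonconstant path $\varphi$ that is Hölder with exponent $1/s$. It is a bridge, so $\mathcal H_\varphi$ is not privately learnable. It remains to bound the dimension of this class.

Given $\gamma\in(0,1]$, choose $w=\Omega(\gamma^s)$ so that parameters within $2w$ of each other have images less than $\gamma/3$ apart. Put $M=1+\lceil4/w\rceil$. Consider a shattered $\gamma$-tree of depth $T\ge M$. For each branch, choose a hypothesis that realizes it. Record the corresponding expert from Appendix C.2, together with the directions taken by the branch in that expert's chosen rounds.

Different branches have different records. Otherwise, the round in which they first diverge is not a chosen round. In that round, the parameters of both hypotheses are within $w$ of the same estimate, so their predictions are less than $\gamma/3$ apart. But shattering forces these predictions to be at least $\gamma/3$ apart.

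Counting records gives
$$2^T\le\Big(\sum_{i\le M}\binom Ti2^i\Big)^k\le(2eT/M)^{kM}.$$
Since $k$ is fixed, $T=O(M)=O(\gamma^{-s})$. ∎
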